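# Log-Concave Posterior Sampling in Time Polynomial in the Information Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies sampling from $p(\mathrm dx)\propto\exp(-\frac12\|x\|^2-f(x))\,\mathrm dx$ on $\mathbb R^d$, where $f$ is an arbitrary convex function, possibly nonsmooth or infinite. Let $\mathcal I$ be the entropy of the Gaussian prior minus the entropy of $p$, and let $x_*$ be the mode. We prove that a sample within total variation distance $\epsilon$ costs $\mathrm{poly}(\mathcal I,\|x_*\|,\log\frac1\epsilon)$ first-order queries, with arithmetic cost linear in $d$. The query bound contains no dimension, condition number, Hessian bound or Lipschitz constant, even inside a logarithm. In a Bayesian model, the average of $\mathcal I$ is the mutual information between parameter and data, and the cost on most data sets is polynomial in that mutual information. The proof reduces the problem to $\mathcal O(\log\frac1\epsilon)$ log-concave sampling problems on random subspaces of small dimension. The same reduction turns any sampler for smooth strongly log-concave distributions into a dimension-independent one.

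## 1 Introduction

Posterior sampling under a Gaussian prior is a basic task in statistics, inverse problems and machine learning. The parameter often has a very high dimension, while the data say little about most of it. One expects the cost of sampling to reflect what the data say.

For a convex negative log-likelihood $f$, two main kinds of guarantee are available. Geometric random walks accept any convex $f$, but their cost is polynomial in $d$ [Dyer et al., 1991, Lovász and Vempala, 2007]. Langevin algorithms can avoid $d$ when $\nabla^2f\preceq H$ everywhere. Freund et al. [2022] obtain a rate proportional to $\mathrm{tr}(H)$, and the double-randomized method of Liu, Fang and Zhang [2023] lowers this to $\mathrm{tr}(H)^{1/3}$. These rates are also polynomial in the condition number. A single very precise observation makes them large, and a single hard constraint makes them vacuous.

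The quantity
$$\mathcal I=h(\text{prior})-h(\text{posterior}),$$
where $h$ is differential entropy, has neither defect. It is the information provided by an experiment in the sense of Lindley [1956], and we call it the *information gain*. It is always finite. It is at most $\frac12\log\det(I+H)$, which can be exponentially smaller than $\mathrm{tr}(H)$. Importance sampling has a cost exponential in the closely related Kullback–Leibler divergence [Chatterjee and Diaconis, 2018]. This suggests the following question.

> *Does convexity alone make the cost of posterior sampling polynomial in the amount of information learned?*

We show that it does. Our Random Sphere Sampler (RSS) passes a random low-dimensional ellipsoid through the current point and resamples on it. Two facts make this work. First, the chain mixes in $\mathcal O(\log\frac1\epsilon)$ steps once the dimension of the ellipsoid is polynomial in $\mathcal I$. Second, the nonconvex problem on the surface of the ellipsoid can be solved through the convex problem on its interior.

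**Table 1:** Query costs for a standard Gaussian prior and a known mode. Here $\kappa$ is the condition number. The Langevin rates are in Wasserstein distance and omit factors polynomial in $\kappa$.

| Method | Assumption on the convex $f$ | Cost |
|---|---|---|
| Random walks [Lovász and Vempala, 2007] | none | $\mathrm{poly}(d)$, up to logarithms |
| Langevin [Freund et al., 2022] | $\nabla^2f\preceq H$ | $\mathrm{tr}(H)/\epsilon^2$ |
| DRUL [Liu et al., 2023] | $\nabla^2f\preceq H$ | $\widetilde{\mathcal O}(\mathrm{tr}(H)^{1/3}/\epsilon^{2/3})$ |
| Proximal sampler [Gopi et al., 2022] | $G$-Lipschitz | $\widetilde{\mathcal O}(G^2)$ |
| [OpenAI, 2026] | $\kappa=2$, $\epsilon=1/10$ | $d^{o(1)}$ |
| **RSS (this paper)** | **none** | $\mathrm{poly}(\mathcal I,\log\frac1\epsilon)$ |

The contributions are as follows.

(A) We reduce sampling in $\mathbb R^d$ to $\mathcal O(\log\frac1\epsilon)$ log-concave problems in dimension $\widetilde{\mathcal O}(1+\mathcal I^2)$ when the mode is known. The dimension is $\widetilde{\mathcal O}(1+\mathcal I)$ when the mean is known.

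(B) With neither point known, we obtain a sampler whose cost is polynomial in the mutual information. For ridge separable $f$ with arbitrary convex losses, it reads the data vectors once.

(C) We show that every total variation guarantee for smooth strongly log-concave sampling has a dimension-independent version. We also estimate the marginal likelihood with a dimension-independent number of queries.

## 2 Related works

Trace-dependent Langevin rates were extended to KL divergence by Zhang et al. [2026]. Dimension-free bounds for Lipschitz potentials appear in Gopi et al. [2022] and Chen et al. [2026]. All of these bounds are polynomial in an analytic bound on $f$. Without such a bound, the known guarantees are polynomial in $d$; see Kook and Vempala [2026]. A bounded condition number alone does not remove the dimension. At $\kappa=2$ the query complexity lies between $\exp(\Omega(\log^{1/3}d))$ [Zhou and Suzuki, 2026] and $d^{o(1)}$ [OpenAI, 2026].

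Several ingredients have predecessors. Resampling on a random ellipse through the current point is the idea of elliptical slice sampling [Murray et al., 2010]. Our ideal chain is a higher-dimensional Gibbs version of it. Guhaniyogi and Dunson [2015] use random projections to define a compressed regression model, whereas we sample the original posterior. Likelihood-informed subspaces [Zahm et al., 2022] are built from gradients, and their error is controlled by a Fisher information matrix, which may be infinite here. Klartag and Regev [2011] use hypercontractivity to control averages over random subspaces, and Lemma 5.3 follows their idea. What we add is the control of these averages, and of the convex relaxation, by entropy alone.

## 3 Preliminary and problem setup

### 3.1 Notations

We write $\gamma$ for the standard Gaussian measure and for its density. Norms $\|\cdot\|_{L^r}$ refer to the standard Gaussian measure on vectors or on matrices. In $\mathbb R^k$, $B$ is the closed unit ball and $\sigma$ is the uniform probability measure on the unit sphere. Total variation distance is $\mathrm{TV}$, and $C$ is a sufficiently large universal constant. Running times count operations on real numbers.

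### 3.2 Sampling problem

Any nondegenerate Gaussian prior becomes standard after an affine change of variables. We therefore consider
$$p(x)=Z^{-1}e^{-f(x)}\gamma(x).\tag{3.1}$$

**Assumption 3.1.** The function $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous, and its domain has nonempty interior.

A *query* at $x$ returns $f(x)$ and a subgradient. If there is no subgradient, it returns a hyperplane separating $x$ from the interior of the domain. We denote the mode of $p$ by $x_*$ and its mean by $\bar x$.

**Definition 3.2.** The information gain is $\mathcal I=h(\gamma)-h(p)$, where $h(p)=-\int p\log p$.

Lemma C.1 shows that $\mathcal I\ge0$ and $\|\bar x-x_*\|^2\le4\mathcal I$.

### 3.3 Examples: the size of the information gain

**Proposition 3.3.**

(A) If $f\in\mathcal C^2$ has a bounded Hessian, then
$$\mathcal I\le\tfrac12\log\det(I+\mathbb E_p\nabla^2f)\le\tfrac12\mathbb E_p\,\mathrm{tr}\,\nabla^2f .$$

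(B) Let $X\sim\gamma$, and let the data $Y$ have likelihood $e^{-f_Y(X)}$. Write $\mathrm{MI}$ for the mutual information of $X$ and $Y$. The posteriors satisfy $\mathbb E_Y\mathcal I=\mathrm{MI}$ and $\mathbb E_Y\|\bar x\|^2\le2\,\mathrm{MI}$.

For example, take logistic regression with $n$ observations whose empirical second-moment matrix has $j$-th eigenvalue $e^{-j}$. Then $\mathcal I=\mathcal O(\log^2n)$, while $\mathrm{tr}(H)$ and $\kappa$ are of order $n$.

For a nonsmooth example, suppose we observe $m$ times which of $n$ linear scores of $X$ is largest. The posterior is a Gaussian restricted to a cone with up to $m(n-1)$ facets. No Hessian or Lipschitz bound exists, yet $\mathrm{MI}\le m\log n$.

### 3.4 Preliminary

**Functional inequalities.** Marginals of log-concave functions are log-concave [Prékopa, 1973]. A $1$-strongly log-concave probability measure $\nu$ satisfies the Poincaré, Talagrand and log-Sobolev inequalities [Bakry et al., 2014]:
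$$\mathrm{Var}_\nu(v)\le\mathbb E_\nu\|\nabla v\|^2,\qquad W_2^2(\mu,\nu)\le2\,\mathrm{KL}(\mu\|\nu)\le\mathbb E_\mu\Big\|\nabla\log\frac{\mathrm d\mu}{\mathrm d\nu}\Big\|^2.\tag{3.2}$$

**Hypercontractivity.** Write the Hermite expansion of $v\in L^2$ as $v=\sum_{j\ge0}v_j$. For $\rho\in[0,1]$, let
$$N_\rho v(y)=\mathbb E_{\xi\sim\gamma}\,v(\sqrt\rho\,y+\sqrt{1-\rho}\,\xi)=\sum_j\rho^{j/2}v_j(y).$$
For $\ell\ge1$, Nelson's theorem [Bakry et al., 2014] gives
$$\|N_{1/\ell}v\|_{L^2}\le\|v\|_{L^{1+1/\ell}},\qquad\|N_{1/\ell}v\|_{L^{\ell+1}}\le\|v\|_{L^2}.\tag{3.3}$$

**The sphere.** The even moments of a coordinate $\omega_1$ of $\omega\sim\sigma$ are at most those of $\mathcal N(0,1/k)$. Hence
$$\sigma(\omega_1\ge t)\le e^{-kt^2/2}\quad(t\ge0),\qquad\mathbb E\,e^{k\omega_1^2/4}\le\sqrt2.\tag{3.4}$$

**Sampling in low dimension.** Let $q$ be a nonzero upper semicontinuous log-concave function on a closed ball in $\mathbb R^k$. Call it *admissible* if $\{q\ge e^{-k}\max q\}$ occupies at least a fraction $e^{-2k}$ of the ball.

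**Fact 3.4** (Grötschel et al., 1988; Lovász and Vempala, 2006, 2007). Suppose $q$ is admissible and $-\log q$ can be queried. The density proportional to $q$ can be sampled to total variation $\delta$ with $\mathrm{poly}(k,\log\frac1\delta)$ queries and operations. Its integral can be estimated within a factor $1\pm\epsilon$, with probability $1-\delta$, at cost $\mathrm{poly}(k,\frac1\epsilon,\log\frac1\delta)$.

Here the ellipsoid method supplies a ball of relative radius $e^{-\mathrm{poly}(k)}$ on which $q$ is within a constant factor of its maximum. The rounding, sampling and integration algorithms start from that ball.

## 4 Random sphere sampler

The algorithm takes a center $z\in\mathbb R^d$ and a number
$$R\ge1+\mathcal I+\|\bar x-z\|^4.\tag{4.1}$$
Set $F(x)=f(z+x)+\langle z,x\rangle+\frac12\|z\|^2$, so that $p(z+x)=Z^{-1}e^{-F(x)}\gamma(x)$.

Each round forms a random matrix $\Xi\in\mathbb R^{d\times k}$. It then draws a unit vector $\omega$ with law proportional to $q(\omega)\sigma(\mathrm d\omega)$, where $q(\theta)=e^{-F(\Xi\theta)}$. The following lemma obtains such a draw from samples in the ball. Write $\langle q\rangle_S$ and $\langle q\rangle_B$ for the averages of $q$ over the unit sphere and the unit ball.

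**Lemma 4.1.** Let $q$ be log-concave on $B$ with $\langle q\rangle_S>0$. Let $c$ satisfy $\|c\|\le\frac12$ and $\sup_Bq\le e^{4k}q(c)$. Draw $\theta\in B$ with density proportional to $q$, and write $\theta=c+s(\omega-c)$ with $\|\omega\|=1$ and $s\in(0,1]$. Then
$$a=\frac{s^{4k}}{2(1-\langle c,\omega\rangle)}\cdot\frac{q(\omega)}{q(\theta)}\le1.\tag{4.2}$$
If $\omega$ is accepted with probability $a$, the overall acceptance probability is $\langle q\rangle_S/(10\langle q\rangle_B)$. The accepted point has law proportional to $q\,\mathrm d\sigma$.

---

**Algorithm 1** Random Sphere Sampler (RSS)

**Require:** center $z$, bound $R$, accuracy $\epsilon$.

Set $\ell=\lceil4\log\frac1\epsilon\rceil+30$, $k=\lceil CR\ell^3\rceil$, $T=2\ell$ and $N=\lceil500\ell/\epsilon\rceil$.

**For** $t=1,\dots,T$:

1. Draw $W_t\in\mathbb R^{d\times k}$ with independent $\mathcal N(0,1)$ entries, and draw $u\sim\sigma$.
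2. If $t=1$, set $\Xi_t=W_t$. Otherwise set $\Xi_t=x_{t-1}u^\top+W_t(I-uu^\top)$.
3. Let $q(\theta)=e^{-F(\Xi_t\theta)}$. Call a low-dimensional sampler to draw $c$ from $q$ on $\frac12B$.
4. Call the sampler to draw $\theta$ from $q$ on $B$, and accept the associated $\omega$ with probability $\min\{1,a\}$. Repeat until a point is accepted.
5. Set $x_t=\Xi_t\omega$.

**Return** $z+x_T$.

Each call is run at accuracy $1/N$ and is stopped at its time bound. If more than $N$ calls are needed in total, stop and return $z$.

---

### 4.1 Main theorem

**Theorem 4.2 (Main theorem).** Let Assumption 3.1 and (4.1) hold, and let $\epsilon\in(0,\frac12)$. Algorithm 1 outputs a point $x$ with
$$\mathrm{TV}(\mathrm{Law}(x),p)\le\epsilon .$$
In expectation it makes $\mathcal O(\log\frac1\epsilon)$ calls to a sampler for admissible log-concave functions in dimension $k=\mathcal O(R\log^3\frac1\epsilon)$. With Fact 3.4, its expected cost is $\mathrm{poly}(R,\log\frac1\epsilon)$ queries and $d\cdot\mathrm{poly}(R,\log\frac1\epsilon)$ operations.

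Three centers are natural:

- For $z=\bar x$, as with a symmetric target, one may take $R=1+\mathcal I$.
- For $z=x_*$, one may take $R=1+\mathcal I+16\mathcal I^2$.
- For $z=0$, which needs no preprocessing, one may take $R=\mathcal O((1+\mathcal I+\|x_*\|^2)^2)$.

**Corollary 4.3 (Mutual information).** In the model of Proposition 3.3(B), suppose almost every $f_Y$ satisfies Assumption 3.1. Fix $\eta\in(0,1)$, and run Algorithm 1 with $z=0$ and $R=(1+3\,\mathrm{MI}/\eta)^2$. With probability at least $1-\eta$ over $Y$, it samples the posterior to total variation $\epsilon$ with
$$\mathrm{poly}\big(\mathrm{MI}/\eta,\ \log\tfrac1\epsilon\big)$$
expected queries.

**Corollary 4.4 (Ridge separable functions).** In Theorem 4.2, let $f(x)=\sum_{i=1}^n\varphi_i(a_i^\top x)$ with arbitrary convex losses $\varphi_i$. Let $A$ be the matrix with rows $a_i^\top$, and let $\mathrm{nnz}(A)$ count its nonzero entries. Algorithm 1 can be run with one pass over $A$, in expected time
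$$\mathcal O\big((\mathrm{nnz}(A)+d)\,R\log^4\tfrac1\epsilon\big)+n\cdot\mathrm{poly}\big(R,\log\tfrac1\epsilon\big).$$
A query to one $\varphi_i$ counts as one operation.

**Discussion.** By Proposition 3.3(A), a bound on the posterior average of $\mathrm{tr}\,\nabla^2f$ suffices for dimension independence. Under a pointwise trace bound, Theorem E.3 of Liu et al. [2023] needs a Lipschitz Hessian and retains a term $d^{2/7}$.

Polynomial dependence on $\mathcal I$ is necessary. Centered Gaussians with precision between $I$ and $d^2I$ require $\Omega(d)$ queries at small constant accuracy [Chewi et al., 2023], and they have $\mathcal I\le d\log d$.

The polynomial in Theorem 4.2 has high degree, and the constants are large. We do not claim a speedup on well-conditioned smooth targets. The result is also incomparable with the Lipschitz bounds, since a Lipschitz $f$ can have large $\mathcal I$. For smooth targets, Appendix E shows how to use any faster sampler as the subroutine.

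## 5 Intuition

Translation preserves entropy. From now on we replace $f$ by $F$ and assume $z=0$. Let $g=p/\gamma$, a log-concave function with $\mathbb E_\gamma g=1$. For a function $v$ on $\mathbb R^d$, define
$$Sv(\Xi)=\int v(\Xi\omega)\,\sigma(\mathrm d\omega).$$
For standard Gaussian $\Xi$, each $\Xi\omega$ has law $\gamma$. Thus $Sg$ is an importance sampling average over a continuum of correlated prior draws. In the stationary chain, $\Xi$ has density $Sg$.

**The convex relaxation loses only a constant.** A point of norm $r<1$ in the ball corresponds to a prior of variance $r^2$. If shrinking the prior raised the marginal likelihood too quickly, the mass in the ball would stay away from the sphere. The information gain bounds this rate.

**Lemma 5.1.** For $0<r\le1$, we have $\mathbb E_{\xi\sim\gamma}\,g(r\xi)\le e^{2\mathcal I(1-r)}$.

The volume factor $r^{k-1}$ therefore dominates once $k\ge4\mathcal I$.

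**Weakly correlated prior draws have nearly independent weights.** Two typical points of the sphere have inner product of order $k^{-1/2}$. The next lemma shows when a correlation of this size is harmless.

**Lemma 5.2.** For $\rho\in[0,1]$,
$$\log\|N_\rho g\|_{L^2}^2\le8\rho\|\bar x\|^2+192\rho^2\mathcal I\le1+200R\rho^2.$$

**Spherical averaging contracts errors.** Hypercontractivity turns this second-moment estimate into two statements. The first gives geometric convergence, and the second gives a warm start.

**Lemma 5.3.** Let $\ell\ge2$ and $k\ge CR\ell^3$.

(A) If $|v|\le g$, then $\|Sv-\mathbb E_\gamma v\|_{L^2}\le\frac12\max\{\|v\|_{L^1},e^{-\ell}\}$.

(B) For standard Gaussian $\Xi$, we have $\mathbb P(|Sg-1|>\frac12)\le e^{-\ell}$.

## 6 Conclusion

Under a Gaussian prior, convexity alone makes posterior sampling polynomial in the information gain and the distance from the chosen center to the mode. In a Bayesian model, the mutual information controls both quantities. It remains open whether the reduced dimension can be nearly linear in $\mathcal I$ when only the mode is known. The optimal exponent of $\mathcal I$ in the query complexity is also open.

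## A Simulation of the spherical step

### A.1 Proof of Lemma 4.1

In the coordinates $\theta=c+s(\omega-c)$, the volume element is
$$\frac{\mathrm d\theta}{\mathrm{vol}(B)}=ks^{k-1}(1-\langle c,\omega\rangle)\,\mathrm ds\,\sigma(\mathrm d\omega).\tag{A.1}$$
Log-concavity and $\log s\le s-1$ give
$$q(\theta)\ge q(\omega)^sq(c)^{1-s}\ge e^{-4k(1-s)}q(\omega)\ge s^{4k}q(\omega).$$
Since $1-\langle c,\omega\rangle\ge\frac12$, this proves $a\le1$. It also shows that $q(\theta)>0$ whenever $q(\omega)>0$. By (A.1), the probability of proposing and accepting $(s,\omega)$ is
$$\frac{ks^{5k-1}q(\omega)}{2\langle q\rangle_B}\,\mathrm ds\,\sigma(\mathrm d\omega).$$
Integration over $s\in(0,1]$ gives $q(\omega)\sigma(\mathrm d\omega)/(10\langle q\rangle_B)$. ∎

### A.2 Control of the point $c$

**Lemma A.1.** Let $k\ge100$. Let $q$ be upper semicontinuous and log-concave, with $\langle q\rangle_S\ge\frac12$ and $q\le e^{k/64}$ on $B$. Then $q$ is admissible on both $B$ and $\frac12B$. A point $c$ drawn from $q$ on $\frac12B$ satisfies the hypothesis of Lemma 4.1 with probability at least $1-4e^{-k}$.

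*Proof.* Let $D=\{\theta\in B:q(\theta)\ge\frac14\}$, a closed convex set, and let $E$ be its intersection with the sphere. Since $\frac12\le\frac14+e^{k/64}\sigma(E)$,
$$\sigma(E)\ge\tfrac14e^{-k/64}>e^{-k/32}.$$
Let $c_0$ be the point of $D$ of least norm. If $\|c_0\|>\frac14$, then $E$ lies in the cap $\{\langle\omega,c_0/\|c_0\|\rangle\ge\frac14\}$, contradicting (3.4). Hence $\|c_0\|\le\frac14$.

The points $c_0+s(\omega-c_0)$ with $\omega\in E$ and $0<s\le\frac13$ lie in $D\cap\frac12B$. By (A.1),
$$\frac{\mathrm{vol}(D\cap\frac12B)}{\mathrm{vol}(B)}\ge\frac34\,3^{-k}\sigma(E)\ge e^{-2k}.$$
This proves admissibility on both balls. It also gives
$$\mathbb P\big(q(c)<e^{-3k}\big)\le\frac{e^{-3k}}{e^{-2k}/4}=4e^{-k}.$$
Outside this event, $\sup_Bq\le e^{4k}q(c)$. ∎

## B Proof of the main theorem

Rescaling $q$ does not affect the algorithm, so we normalize it as $q(\theta)=g(\Xi\theta)$. Densities of vectors and matrices are taken with respect to the standard Gaussian measure.

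### B.1 The ideal chain

Define the set of good matrices
$$\mathcal G=\big\{\Xi:\ Sg(\Xi)\ge\tfrac12,\ \ \|\Xi^\top x_*\|\le2\sqrt k\,\|x_*\|\big\}.$$
By Lemma 5.3(B) and Gaussian concentration,
$$\gamma(\mathcal G^c)\le e^{-\ell}+e^{-k/2}\le2e^{-\ell}.\tag{B.1}$$
Lemma C.1 gives $\|x_*\|^2\le2\|\bar x\|^2+8\mathcal I\le10R$. For $\Xi\in\mathcal G$ and $\theta\in B$, it also gives
$$\log q(\theta)\le2R+2\sqrt{10Rk}\le k/64.$$
Thus Lemma A.1 applies whenever $\Xi\in\mathcal G$.

The *ideal chain* differs from Algorithm 1 in two ways. Its first matrix is conditioned on $\mathcal G$, and each $\omega$ is drawn exactly from the law proportional to $q\,\mathrm d\sigma$.

**Lemma B.1.** In the ideal chain, every $\Xi_t$ has density at most $3Sg$, and $\mathrm{TV}(\mathrm{Law}(x_T),p)\le e^{-\ell}$.

*Proof.* Suppose $x_{t-1}$ has density $w$. Given $u$, the matrix $\Xi_t$ has density $w(\Xi u)$. Its unconditional density is therefore $Sw$.

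Next, suppose $\Xi_t$ has density $Sg$. Then $(\Xi_t,\omega)$ has density $g(\Xi\omega)$ with respect to $\gamma\otimes\sigma$, so $x_t$ has density $g$.

The first matrix has density $1_{\mathcal G}/\gamma(\mathcal G)\le3Sg$. Markov kernels preserve inequalities between measures. By induction, $x_t$ has a density $w_t\le3g$ and $\Xi_t$ has density at most $3Sg$.

Let $\Delta_t=\mathrm{TV}(\mathrm{Law}(x_t),p)$ and $v=(w_t-g)/2$. Then $|v|\le g$, $\mathbb E_\gamma v=0$ and $\|v\|_{L^1}=\Delta_t$. Data processing and Lemma 5.3(A) give
$$\Delta_{t+1}\le\tfrac12\|Sw_t-Sg\|_{L^1}=\|Sv\|_{L^1}\le\tfrac12\max\{\Delta_t,e^{-\ell}\}.$$
Since $2^{1-2\ell}\le e^{-\ell}$, the claim follows. ∎

### B.2 Proof of Theorem 4.2

We realize the ideal chain with exact low-dimensional samplers. Say that a round *fails* if $\Xi_t\notin\mathcal G$, or if $c$ violates the hypothesis of Lemma 4.1. A failed round draws $\omega$ directly from its exact law. Every other round uses Step 4, which is exact by Lemma 4.1.

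**Failures.** Lemma 5.3(A) with $v=g$ gives $\|Sg\|_{L^2}^2\le\frac54$. By Lemma B.1, Cauchy–Schwarz and (B.1),
$$\mathbb P(\Xi_t\notin\mathcal G)\le3\|Sg\|_{L^2}\,\gamma(\mathcal G^c)^{1/2}\le6e^{-\ell/2}.$$
By Lemma A.1, each round therefore fails with probability at most $10e^{-\ell/2}$.

**Number of calls.** In a round that does not fail, Step 4 makes $10\langle q\rangle_B/Sg$ calls in conditional expectation. The density bound of Lemma B.1 cancels the denominator. By Lemma 5.1 and $e^{1-r}\le1/r$, the expected number of calls in Step 4 is at most
$$30\,\mathbb E_{\Xi\sim\gamma}\langle q\rangle_B=30\int_0^1kr^{k-1}\,\mathbb E_{\xi\sim\gamma} g(r\xi)\,\mathrm dr\le\frac{30k}{k-2\mathcal I}\le60.\tag{B.2}$$
The ideal run thus makes at most $61T=122\ell$ calls in expectation.

**Coupling.** Couple Algorithm 1 to the ideal run, one call at a time. The runs can separate for four reasons:

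- the conditioning of $\Xi_1$, with probability at most $2e^{-\ell}$;
- a failed round, with probability at most $20\ell e^{-\ell/2}$;
- an inexact call on an admissible function, with probability at most $122\ell/N$;
- the limit of $N$ calls, with probability at most $122\ell/N$ by Markov's inequality.

Adding the error $e^{-\ell}$ of Lemma B.1 gives a total of at most
$$23\ell e^{-\ell/2}+\frac{244\ell}{N}\le\epsilon.$$
Algorithm 1 never makes more than $N$ calls, so its expected number of calls is at most $122\ell+\epsilon N=\mathcal O(\ell)$.

A query to $-\log q$ needs one query to $f$ and $\mathcal O(dk)$ operations. Fact 3.4 now gives the stated cost. ∎

### B.3 Proofs of Corollaries 4.3 and 4.4

Proposition 3.3(B) and Markov's inequality give $\mathcal I+\|\bar x\|^2\le3\,\mathrm{MI}/\eta$ with probability at least $1-\eta$. On this event (4.1) holds, which proves Corollary 4.3.

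For Corollary 4.4, draw $W=[W_1,\dots,W_T]$ in advance. Compute $AW$ and $Az$ in one pass, and compute $W^\top z$. This costs $\mathcal O(kT(\mathrm{nnz}(A)+d+n))$ operations. Every $x_t$ and every column of $\Xi_t$ is a combination of the columns of $W$, so we store only the coefficients. Each query to $-\log q$ then costs $n\cdot\mathrm{poly}(k)$. Forming the output costs $\mathcal O(dkT)$. ∎

## C Supporting lemmas

Let $\Lambda=d-\mathbb E_p\|x\|^2$. Expanding the relative entropy gives
$$\mathrm{KL}(p\|\gamma)=\mathcal I-\Lambda/2.\tag{C.1}$$
Since relative entropy is nonnegative,
$$\Lambda\le\Lambda+\mathrm{KL}(p\|\gamma)\le2\mathcal I.\tag{C.2}$$

### C.1 Proof of Lemma 5.1

The perspective $(\xi,s)\mapsto s\log g(\xi/s)$ is jointly concave for $s>0$. By Prékopa's theorem, the function
$$\Phi(s)=\log\int g(\xi/s)^s\gamma(\xi)\,\mathrm d\xi=\log\int g(x)^s\,s^d\,\gamma(sx)\,\mathrm dx$$
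is concave. Since $\log g$ lies below an affine function, we may differentiate the last integral under the integral sign. We get $\Phi(0+1)=0$ and, by (C.2),
$$\Phi'(1)=\mathbb E_p\big[\log g+d-\|x\|^2\big]\le2\mathcal I.$$
Hence $\Phi(s)\le2\mathcal I(s-1)$ for $s\ge1$. Jensen's inequality gives
$$\log\mathbb E\,g(r\xi)\le r\,\Phi(1/r)\le2\mathcal I(1-r).\qquad∎$$

### C.2 A Gaussian envelope

**Lemma C.1.** We have $\mathcal I\ge0$, $\|\bar x-x_*\|^2\le4\mathcal I$, and
$$g(x)\le\exp\big(2\mathcal I+\langle x_*,x\rangle-\tfrac12\|x_*\|^2\big).$$

*Proof.* Apply Lemma 5.1 with the center at any interior point $y$ of the support, and let $r\to0$. Fatou's lemma gives $(2\pi)^{d/2}p(y)\le e^{2\mathcal I}$. Letting $y$ approach $x_*$ along a segment gives the same bound at $x_*$, by log-concavity. Strong convexity of $-\log p$ now gives
$$p(x)\le p(x_*)e^{-\|x-x_*\|^2/2}\le e^{2\mathcal I}\gamma(x-x_*).$$
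This is the stated envelope. It implies $\mathrm{KL}(p\|\mathcal N(x_*,I))\le2\mathcal I$, and (3.2) gives the other two claims. ∎

### C.3 Proof of Lemma 5.2

Write $\chi=\|N_\rho g\|_{L^2}^2$. The second inequality of the lemma follows from $8\rho\|\bar x\|^2\le1+16\rho^2\|\bar x\|^4$.

If $\rho\ge\frac14$, the first inequality follows from Lemma C.1, since
$$\log\chi\le\log\|g\|_{L^2}^2\le4\mathcal I+\|x_*\|^2\le12\mathcal I+2\|\bar x\|^2.$$

Now let $\rho\le\frac14$, and put $\beta=\rho/(1-\rho)\le\frac13$. Let $\nu$ be the law of $\sqrt\rho\,X+\sqrt{1-\rho}\,\xi$, where $X\sim p$ and $\xi\sim\gamma$ are independent. Then $\nu=e^\psi\gamma$ with $e^\psi=N_\rho g$.

The function $\psi$ is smooth, and it is concave by Prékopa's theorem. Since $\nu$ is a mixture of Gaussians of covariance $(1-\rho)I$, we have $\nabla^2\log\nu\succeq-I/(1-\rho)$. Therefore
$$-\beta I\preceq\nabla^2\psi\preceq0.\tag{C.3}$$

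Let $J=\mathbb E_\nu\|\nabla\psi\|^2$. Integration by parts gives
$$\mathbb E_\nu\nabla\psi=\sqrt\rho\,\bar x,\qquad\mathbb E_\nu\langle\nabla\psi,y\rangle=\mathbb E_\nu\|y\|^2-d=-\rho\Lambda,$$
and
$$-\mathbb E_\nu\,\mathrm{tr}\,\nabla^2\psi=\mathbb E_\nu\langle\nabla\psi,\nabla\psi-y\rangle=J+\rho\Lambda.$$
The measure $\nu$ is $1$-strongly log-concave. The Poincaré inequality and (C.3) yield
$$J\le\rho\|\bar x\|^2+\mathbb E_\nu\|\nabla^2\psi\|_F^2\le\rho\|\bar x\|^2+\beta(J+\rho\Lambda).$$
Using (C.2) and $\beta\le\frac43\rho$, we obtain
$$J\le\tfrac32\rho\|\bar x\|^2+4\rho^2\mathcal I.\tag{C.4}$$

Define the probability measure $\mu=e^{2\psi}\gamma/\chi$, and let $J'=\mathbb E_\mu\|\nabla\psi\|^2$, which is finite. By (3.2), $W_2(\mu,\nu)\le\sqrt{J'}$. Since $\nabla\psi$ is $\beta$-Lipschitz,
$$\sqrt{J'}\le\sqrt J+\beta\sqrt{J'},$$
so $J'\le\frac94J$. Finally, the log-Sobolev inequality for $\gamma$ gives
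$$\log\chi=\mathrm{KL}(\mu\|\gamma)-2\,\mathrm{KL}(\mu\|\nu)\le2J'\le\tfrac92J.$$
Together with (C.4), this proves the lemma. ∎

### C.4 Proof of Proposition 3.3

Both parts are standard. For (A), integration by parts shows that the Fisher information matrix of $p$ is $M=I+\mathbb E_p\nabla^2f$. By (C.1), the Gaussian log-Sobolev inequality reads
$$h(\gamma)-h(p)\le\tfrac12(\mathrm{tr}\,M-d).$$
Apply it to the law of $M^{1/2}X$ with $X\sim p$, whose Fisher information matrix is $I$. This gives $h(\gamma)\le h(p)+\frac12\log\det M$. The second inequality follows from $\log(1+t)\le t$.

For (B), we have $\mathrm{MI}=h(X)-h(X\mid Y)=\mathbb E_Y\mathcal I$. Also $\mathrm{MI}=\mathbb E_Y\mathrm{KL}(p\|\gamma)$, and $\|\bar x\|^2\le2\,\mathrm{KL}(p\|\gamma)$ by (3.2). ∎

## D Technical bounds

### D.1 Splitting the spherical average

Let $|v|\le g$. Then $v\in L^2$ by Lemma C.1. Since $|N_\rho v|\le N_\rho g$, Lemma 5.2 gives
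$$\sum_j\rho^j\|v_j\|_{L^2}^2\le e^{1+200R\rho^2},\qquad\rho\in[0,1].\tag{D.1}$$

For unit vectors $\omega$ and $\omega'$, the vectors $\Xi\omega$ and $\Xi\omega'$ are standard Gaussian with correlation $\langle\omega,\omega'\rangle$. Hence $Sv_j$ is the degree-$j$ Hermite component of $Sv$. With $\tau=|\omega_1|$ for $\omega\sim\sigma$,
$$\|Sv_j\|_{L^2}^2=\mathbb E[\omega_1^j]\,\|v_j\|_{L^2}^2\le\mathbb E[\tau^j]\,\|v_j\|_{L^2}^2.$$

Set
$$\rho_0=(200R)^{-1/2},\qquad b=\frac1{2000},\qquad\rho_1=\frac{b\rho_0}{\ell}.$$
Write $Sv-\mathbb E_\gamma v=V_1+V_2$, where $V_1$ collects the degrees $j\ge1$ with $\mathbb E\tau^j\le2\rho_1^j$. Every other degree $j\ge1$ satisfies $\mathbb E\tau^j\le2\,\mathbb E[\tau^j1_{\tau>\rho_1}]$. Using (D.1), $200R\le k/8$ and (3.4),
$$\|V_2\|_{L^2}^2\le2\,\mathbb E\big[e^{1+k\tau^2/8}1_{\tau>\rho_1}\big]\le8e^{-k\rho_1^2/8}\le\frac{e^{-2\ell}}{16}.\tag{D.2}$$
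The last step holds because $k\ge CR\ell^3$.

### D.2 Proof of Lemma 5.3

For (A), the definition of $V_1$ and (3.3) give
$$\|V_1\|_{L^2}^2\le2\sum_{j\ge1}\rho_1^j\|v_j\|_{L^2}^2\le2b\,\|N_{\rho_0/\ell}v\|_{L^2}^2\le2b\,\|N_{\rho_0}v\|_{L^{1+1/\ell}}^2.$$
Let $\Delta=\max\{\|v\|_{L^1},e^{-\ell}\}$. The function $N_{\rho_0}v$ has $L^1$ norm at most $\Delta$. By (D.1), its $L^2$ norm is at most $e$. Hölder's inequality gives
$$\|N_{\rho_0}v\|_{L^{1+1/\ell}}\le\Delta\,(e/\Delta)^{2/(\ell+1)}\le e^2\Delta.$$
Thus $\|V_1\|_{L^2}\le\sqrt{2b}\,e^2\Delta\le\Delta/4$. With (D.2), this proves (A).

For (B), take $v=g$. Applying (3.3) on the space of matrices gives
$$\|V_1\|_{L^{\ell+1}}^2\le2\sum_{j\ge1}(\ell\rho_1)^j\|g_j\|_{L^2}^2\le2be^2\le\frac1{(4e)^2}.$$
By Markov's inequality, $\mathbb P(|V_1|>\frac14)\le e^{-\ell-1}$. By (D.2), $\mathbb P(|V_2|>\frac14)\le e^{-2\ell}$. Their sum is at most $e^{-\ell}$. ∎

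## E Smooth samplers and the marginal likelihood

For smooth $f$, the reduced problems can be kept in the smooth class.

**Theorem E.1.** Let $f\in\mathcal C^2$ satisfy $0\preceq\nabla^2f\preceq H\preceq LI$, let $x_*$ be known, and let $\epsilon\in(0,\frac12)$. Take any integer
$$k\ge C(1+\mathcal I^2)\log^3\tfrac1\epsilon+\mathrm{tr}(H)/L.$$
Suppose a subroutine samples strongly log-concave distributions on $\mathbb R^k$ with known mode and condition number at most $1+9L$, to total variation $\epsilon/(C\log\frac1\epsilon)$. Then $p$ can be sampled to total variation $\epsilon$ with $\mathcal O(\log\frac1\epsilon)$ expected calls to the subroutine, and two further evaluations of $f$ per call.

*Proof.* Take $z=x_*$ and $R=1+\mathcal I+16\mathcal I^2$. Then $F$ is minimized at $0$, so $g$ is nonincreasing along rays from the origin.

Replace Steps 3 and 4 as follows. Draw $\theta\in\mathbb R^k$ with density proportional to $q(\theta)e^{-k\|\theta\|^2/2}$, which has mode $0$. Reject if $\|\theta\|>1$. Otherwise accept $\omega=\theta/\|\theta\|$ with probability $q(\omega)/q(\theta)\le1$.

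Let $\zeta\sim\mathcal N(0,I_k/k)$. In polar coordinates, the accepted point has law proportional to $q\,\mathrm d\sigma$. The acceptance probability is
$$\mathbb P(\|\zeta\|\le1)\,\frac{Sg}{\mathbb E_\zeta\,q(\zeta)}\ge\frac{Sg}{2\,\mathbb E_\zeta\,q(\zeta)}.$$
Use Lemma 5.1 when $\|\zeta\|\le1$, and monotonicity along rays otherwise. For standard Gaussian $\Xi$, this gives
$$\mathbb E_{\Xi,\zeta}\,q(\zeta)\le1+\mathbb E\,e^{2\mathcal I(1-\|\zeta\|^2)}\le1+e^{4\mathcal I^2/k}\le3.$$
By Lemma B.1, an ideal round makes at most $18$ calls in expectation.

Replace the second condition in the definition of $\mathcal G$ by $\|H^{1/2}\Xi\|_{\mathrm{op}}\le3\sqrt{Lk}$. Chevet's inequality gives $\mathbb E\|H^{1/2}\Xi\|_{\mathrm{op}}\le\sqrt{\mathrm{tr}(H)}+\sqrt{Lk}$, and this norm is $\sqrt L$-Lipschitz in $\Xi$. The new condition therefore fails with probability at most $e^{-k/2}$, so (B.1) still holds. On $\mathcal G$, the reduced potential has Hessian between $kI$ and $k(1+9L)I$. The coupling of Appendix B.2 applies without change. ∎

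**Theorem E.2.** Under the hypotheses of Theorem 4.2, the marginal likelihood $Z$ in (3.1) can be estimated within a factor $1\pm\epsilon$, with probability at least $3/4$. The cost is $\mathrm{poly}(R/\epsilon)$ queries and $d\cdot\mathrm{poly}(R/\epsilon)$ operations.

*Proof.* Take $k$ and $\ell$ as in Algorithm 1, and draw $M=\lceil23/\epsilon^2\rceil$ independent standard Gaussian matrices. By Lemma 5.3(A), $Se^{-F}=Z\cdot Sg$ has mean $Z$ and variance at most $Z^2/4$. Its average over the $M$ matrices is therefore within a factor $1\pm\epsilon/3$ of $Z$ with probability at least $0.9$.

By (B.1), (B.2) and Markov's inequality, with probability at least $0.97$ every matrix lies in $\mathcal G$ and has $\langle q\rangle_B\le100M$. For each such matrix, draw $c$ as in Lemma A.1. The acceptance probability $\alpha$ of Lemma 4.1 is then at least $1/(2000M)$, and
$$Se^{-F}=10\,\alpha\,\big\langle e^{-F(\Xi\,\cdot)}\big\rangle_B.$$
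Estimate $\alpha$ by $\mathrm{poly}(1/\epsilon)$ trials, and estimate the ball average by Fact 3.4, each within a factor $1\pm\epsilon/10$. At the stated cost, all draws of $c$ and all these estimates succeed with probability at least $0.95$. Averaging the $M$ resulting estimates proves the theorem. ∎
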